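# Proximal Recursion on a Sparse Point Cloud Solves a Boltzmann Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal recursion of Caluya and Halder propagates a probability density without a mesh. Its $N$ sample points follow the Euler–Maruyama scheme, and their weights, meant to be the values of the density, are updated by a regularized Wasserstein proximal step. We determine what this recursion computes when the cloud is sparse, as it must be in high dimension. In dimension $n\ge3$, the time step $h$ and the regularization $\epsilon\ge0$ fix an interaction length $a$. The weights keep their initial values if $Na^{n-2}\to0$. If $Na^{n-2}$ has a positive limit, the joint law of position and weight converges, at all times, to the solution of a Boltzmann equation in which colliding points redistribute their weights. Collisions are random when $\epsilon=O(h)$ and are exact averagings when $\epsilon\gg h$. We find the mean weight in closed form and prove that the weights relax to a universal law, independent of position. Recovering the density therefore requires, in general, $N\gg a^{2-n}$ points.

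## I. Introduction

Uncertainty in the state of the Itô system $\mathrm dx=-\nabla\psi(x)\,\mathrm dt+\sqrt{2\beta^{-1}}\,\mathrm dB$, $x\in\mathbb R^n$, is described by a probability density function (PDF) solving the Fokker–Planck equation

$$\partial_t\rho=\mathcal L\rho:=\nabla\cdot(\rho\nabla\psi)+\beta^{-1}\Delta\rho,\qquad\rho(\cdot,0)=\rho_0.\tag{1}$$

We write $\rho(\cdot,t)=P_t\rho_0$. Jordan, Kinderlehrer and Otto (JKO) [3] obtained this flow as the limit of a proximal recursion in the Wasserstein metric. To avoid the curse of dimensionality, Caluya and Halder [1], [2] run that recursion on a moving point cloud. They draw $x_0^1,\dots,x_0^N$ independently from $\rho_0$, attach the weights $\varrho_0^i=\rho_0(x_0^i)$, and move the points by

$$x_k^i=x_{k-1}^i-h\nabla\psi(x_{k-1}^i)+\sqrt{2h/\beta}\;\xi_k^i,\tag{2}$$

with independent standard Gaussian vectors $\xi_k^i$. The new weight vector $\boldsymbol\varrho_k$ is the optimal $\boldsymbol\varrho$ in

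$$\min_{\substack{\boldsymbol M\ge0,\ \boldsymbol M\mathbf 1=\boldsymbol\varrho_{k-1}\\ \boldsymbol\varrho=\boldsymbol M^\top\mathbf 1}}\ \tfrac12\langle\boldsymbol C_k,\boldsymbol M\rangle+\epsilon\langle\boldsymbol M,\log\boldsymbol M\rangle+h\langle\boldsymbol\psi_{k-1}+\beta^{-1}\log\boldsymbol\varrho,\boldsymbol\varrho\rangle,\tag{3}$$

where $\boldsymbol C_k(i,j)=\|x_{k-1}^i-x_k^j\|^2$ and $\boldsymbol\psi_{k-1}(j)=\psi(x_{k-1}^j)$. The weight $\varrho_k^i$ is read as the value $\rho(x_k^i,kh)$.

The convergence theorem of [1] concerns the iteration that solves a single step (3). Small-step limits are known for other schemes. In continuous space, the entropic JKO scheme converges to (1) when $\epsilon/h\to0$ and acquires extra diffusion when $\epsilon/h$ has a positive limit [4], [5]; rates are given in [6]. On a fixed grid, the unregularized scheme converges when the mesh size is $o(h)$ and can freeze on coarser grids [7]. The semi-discrete scheme of [8] uses the proximal step to relocate the points. None of these treats weights carried by an independently moving cloud.

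In high dimension, a cloud of affordable size is far too sparse for transport between neighbors. Unlike grid nodes, however, the points (2) diffuse and occasionally meet. *Which evolution do the weights follow when they can be exchanged only at such meetings?*

In this paper, we answer this question for $n\ge3$ and for every limiting ratio of $\epsilon$ to $h$. Weight passes only between points within a distance of order $a$, defined in (9) below. A diffusing point sweeps a volume of order $a^{n-2}$ per unit time, so the critical parameter is $\alpha=\lim Na^{n-2}/\beta$. We prove that the law $F_{x,t}$ of the weight found at position $x$ and time $t$ solves

$$\partial_t(\rho F)=\mathcal L(\rho F)+\alpha\rho^2Q(F),\tag{4}$$

where $Q$ is a quadratic collision operator that does not depend on $\psi$ (Theorem 2). The mean of $F_{x,t}$ is $P_t(\rho_0^2)/P_t\rho_0$, and not the intended $P_t\rho_0$ (Theorem 1). As $t\to\infty$, the weights become independent of position (Theorem 4).

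Limits of this kind are known for coagulating Brownian particles [9], [10], and operators like $Q$ with linear exchange rules occur in kinetic models of wealth [11]. Here the exchange rule is nonlinear. It must also be extracted from an optimization problem that couples all $N$ points at every step. Our main tool is a discrete form of the $L^1$-contraction principle of Jacobs, Kim and Tong [12]. Following Tanaka [13], we use a Wasserstein distance as a Lyapunov functional for (4).

## II. Preliminaries

Throughout, $n\ge3$, $\psi\in C^2$ satisfies $\|\nabla^2\psi\|\le\Lambda$, $h\Lambda\le1/8$, and $\rho_0$ is a bounded PDF with finite $n$th moment. Each step (3) is solved exactly.

**Definition 1 (Proximal map).** Let $\theta\ge0$ and $r:=1/(1+\theta)$. Let $\boldsymbol A$ be an $N\times N$ matrix with entries in $(-\infty,+\infty]$ and finite diagonal. For $\boldsymbol w\in\mathbb R^N_{>0}$, let $\Phi_{\boldsymbol A}(\boldsymbol w)$ be the vector $\boldsymbol w'=\boldsymbol M^\top\mathbf 1$ at a minimizer of

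$$\langle\boldsymbol A,\boldsymbol M\rangle+\theta\langle\boldsymbol M,\log\boldsymbol M\rangle+\langle\boldsymbol w',\log\boldsymbol w'\rangle,\qquad\boldsymbol M\ge0,\quad\boldsymbol M\mathbf 1=\boldsymbol w.$$

Recursion (3) is $\boldsymbol\varrho_k=\Phi_{\boldsymbol A_k}(\boldsymbol\varrho_{k-1})$ with

$$\theta=\beta\epsilon/h,\qquad\boldsymbol A_k(i,j)=\tfrac{\beta}{2h}\|x_{k-1}^i-x_k^j\|^2+\beta\psi(x_{k-1}^j),$$

and $r$ is then the contraction factor in [1].

The vector $\boldsymbol w'$ is unique by strict convexity. It is positive because $s\log s$ has slope $-\infty$ at zero. The map $\Phi_{\boldsymbol A}$ conserves total weight and is homogeneous of degree one. For finite $\boldsymbol A$, compactness and uniqueness show that it is jointly continuous in $(\boldsymbol A,\theta,\boldsymbol w)$, including at $\theta=0$ and up to the boundary of the orthant. With $0^0:=1$, the optimality conditions provide numbers $\lambda_i>0$ such that, whenever $A_{ij}<\infty$,

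$$M_{ij}^\theta\,w_j'\,e^{A_{ij}}\ge\lambda_i,\quad\text{with equality if }M_{ij}>0.\tag{5}$$

**Proposition 1.** *Let $\widetilde{\boldsymbol A}$ be obtained from $\boldsymbol A$ by deleting some off-diagonal entries, that is, by setting them to $+\infty$. Put*

$$\kappa_i:=\min\Big\{1,\sum_{j:\,(i,j)\text{ deleted}}e^{-r(A_{ij}-A_{ii})}\Big\}.$$

*Then*

$$\|\Phi_{\boldsymbol A}(\boldsymbol w)-\Phi_{\boldsymbol A}(\widetilde{\boldsymbol w})\|_1\le\|\boldsymbol w-\widetilde{\boldsymbol w}\|_1,\tag{6}$$

$$\|\Phi_{\boldsymbol A}(\boldsymbol w)-\Phi_{\widetilde{\boldsymbol A}}(\boldsymbol w)\|_1\le16\sum_i\kappa_i\big(w_i+\Phi_{\widetilde{\boldsymbol A}}(\boldsymbol w)_i\big).\tag{7}$$

*Proof.* Let $\boldsymbol M$ and $\widetilde{\boldsymbol M}$ be optimal for $(\boldsymbol A,\boldsymbol w)$ and $(\widetilde{\boldsymbol A},\widetilde{\boldsymbol w})$. Let $I=\{j:w_j'>\widetilde w_j'\}$, and let $o_i$ be the sum of $M_{ij}$ over the deleted entries of row $i$.

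If $\lambda_i\le\widetilde\lambda_i$, then (5) gives $M_{ij}\le\widetilde M_{ij}$ for all undeleted entries with $j\in I$. If $\lambda_i>\widetilde\lambda_i$, it gives $\widetilde M_{ij}\le M_{ij}$ for all $j\notin I$. In both cases

$$\sum_{j\in I}(M_{ij}-\widetilde M_{ij})\le(w_i-\widetilde w_i)_++o_i.$$

Summing over $i$ and using conservation of total weight,

$$\|\boldsymbol w'-\widetilde{\boldsymbol w}'\|_1\le\|\boldsymbol w-\widetilde{\boldsymbol w}\|_1+2\sum_io_i.\tag{8}$$

With nothing deleted, this is (6).

Next, if $M_{ij}>0$, then (5) gives

$$M_{ij}^{1+\theta}\le M_{ij}^\theta w_j'=\lambda_ie^{-A_{ij}}\le(w_i')^{1+\theta}e^{A_{ii}-A_{ij}}.$$

Hence $o_i\le\kappa_iw_i'\le\kappa_i\widetilde w_i'+\frac14|w_i'-\widetilde w_i'|$ when $\kappa_i\le\frac14$. Otherwise $o_i\le w_i\le4\kappa_iw_i$. Inserting these bounds in (8) with $\widetilde{\boldsymbol w}=\boldsymbol w$ yields (7). ∎

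Let $p_s(x,\cdot)$ be the transition density of the diffusion, and $p_k^h(x,\cdot)$ the $k$-step transition density of (2).

**Proposition 2.** *The following hold for bounded $kh$.*

(i) *The PDF of $x_k^i$ is bounded uniformly in $h$, and $\rho$ is bounded.*

(ii) *We have $\|p_k^h(x,\cdot)\|_2^2\le C(kh)^{-n/2}$. If $h\to0$, $kh\to s>0$ and $x_h\to x$, then $p_k^h(x_h,\cdot)\to p_s(x,\cdot)$ in $L^1$ and $L^2$.*

(iii) *If $\sqrt h\,\|\nabla\psi\|\le1$ at $x_{k-1}^i$ and $x_{k-1}^j$, then, conditionally on the past,*

$$\mathbb E\min\big\{1,e^{-r(\boldsymbol A_k(i,j)-\boldsymbol A_k(i,i))}\big\}\le C\exp\Big(-\frac{c\,\|x_{k-1}^i-x_{k-1}^j\|^2}{\epsilon+h/\beta}\Big).$$

*Proof.* (i) One step of (2) multiplies the supremum of a PDF by at most $(1-h\Lambda)^{-n}$. Letting $h\to0$ gives the bound on $\rho$.

(ii) We use Wang's shift argument [14]. Let $\|e\|^2\le kh$. The shifted path $x_j+(j/k)e$ solves (2) with $\xi_j$ replaced by $\xi_j+u_j$, where the $u_j$ are predictable and $\sum_j\|u_j\|^2\le C$. For $q>1$ and $g\ge0$, the Girsanov formula and Hölder's inequality give

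$$(\mathbb Eg(x_k))^q\le C_q\,\mathbb E\,g(x_k+e)^q.$$

Averaging over $e$ bounds the left side by $C_q(kh)^{-n/2}\|g\|_q^q$. The choice $q=2$ gives the stated bound, and $q=3/2$ gives a bound in $L^3$.

The standard Girsanov estimate [15] bounds the relative entropy of $p_k^h(x,\cdot)$ with respect to $p_{kh}(x,\cdot)$ by $Ch(1+\|x\|^2)$. Since $p_s(x,z)$ is continuous for $s>0$, convergence in $L^1$ follows. Interpolation gives convergence in $L^2$.

(iii) Let $D=x_{k-1}^i-x_{k-1}^j$. Each of the two points moves by at most $C\sqrt h(1+\|\xi\|)$, and

$$2h|\psi(x_{k-1}^i)-\psi(x_{k-1}^j)|\le2\sqrt h\|D\|+h\Lambda\|D\|^2.$$

Therefore

$$\boldsymbol A_k(i,j)-\boldsymbol A_k(i,i)\ge\frac{\beta\|D\|^2}{8h}-C\big(1+\|\xi_k^i\|^2+\|\xi_k^j\|^2\big).$$

Now use $\min\{1,e^{-y}\}\le e^{-cy}$ with $c$ small, and $r\beta/h=1/(\epsilon+h/\beta)$. ∎

*Notations.* The constants $C,c>0$ may depend on the data, the time horizon, and the limits $\theta_*,\alpha$ below. We write $C_R$ when they also depend on a cutoff $R$. We use $\langle\mu,\phi\rangle$ for integrals, $|\mu|$ for total mass, and $W_1$ for the 1-Wasserstein distance.

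In [1], [2], $\boldsymbol C_k$ is printed transposed. We index its rows by the old points, to match the constraint $\boldsymbol M\mathbf 1=\boldsymbol\varrho_{k-1}$. Theorems 1 and 2 and Corollary 3 hold with the same proofs under the other convention, if the cost in Definition 3 is transposed too.

## III. Collision Operator

We consider sequences $(N,h,\epsilon)$ with $N\to\infty$, $h\to0$ and $\theta\to\theta_*\in[0,\infty]$. The unregularized case $\epsilon=0$ is included. The interaction length is

$$a:=\begin{cases}\sqrt{h/\beta},&\theta_*<\infty,\\[2pt] \sqrt{2\epsilon\log\theta},&\theta_*=\infty,\end{cases}\tag{9}$$

and the *sparse scaling* is

$$a\to0,\qquad Na^{n-2}/\beta\to\alpha\in[0,\infty).\tag{10}$$

**Definition 2 (Collision maps).** For $S:[0,1]\to[0,1]$, write $S[w,v]:=(w+v)S\big(\frac{w}{w+v}\big)$, with $S[0,0]=0$. We call $S$ a *collision map* if

$$(w,v)\mapsto\big(S[w,v],\,w+v-S[w,v]\big)$$

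is nonexpansive in $\|\cdot\|_1$. A measure on collision maps is *symmetric* if it is invariant under $S\mapsto1-S(1-\cdot)$.

Collision maps are 1-Lipschitz, and they are closed under composition and uniform limits. For $N=2$, the first component of $\Phi_{\boldsymbol A}(p,1-p)$ is a collision map by (6). We call it the *two-point map* of $\boldsymbol A$.

**Definition 3 (Collision measure).** Let $\theta_*<\infty$. Under $\mathbb P_z$, let $(Y_k^1,Y_k^2)_{k\in\mathbb Z}$ be independent two-sided random walks with $\mathcal N(0,2I)$ increments, with $Y_0^1=z$ and $Y_0^2=0$. Put $D_k=Y_k^1-Y_k^2$. Let $s_k$ be the two-point map with parameter $\theta_*$ and cost $A_{ij}=\frac12\|Y_{k-1}^i-Y_k^j\|^2$. Define

$$\mathbb M:=\int_{\mathbb R^n}\mathbb P_z\big(\,\cdot\,;\ \|D_k\|>\|D_0\|\text{ for all }k\ne0\big)\,\mathrm dz.$$

The *collision measure* $\nu$ is the image of $\mathbb M$ under

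$$S:=\cdots\circ s_1\circ s_0\circ s_{-1}\circ\cdots.$$

Let $S^R$ be this composition with the factors having $\|D_{k-1}\|>R$ omitted. The finite measure $\nu_R$ is the image under $S^R$ of $\mathbb M$ restricted to $\{\|D_0\|\le R\}$.

For $\theta_*=\infty$, let $\nu=\nu_R$ be the point mass of size $2(n-2)|\mathbb S^{n-1}|$ at the constant map $S\equiv\frac12$.

Thus $\mathbb M$ counts each encounter once, at its closest approach. It is a version of the intensity measure of random interlacements [16]. Exchanging the two labels shows that $\nu$ and $\nu_R$ are symmetric.

**Proposition 3.** *Let $\theta_*<\infty$. The composition $S$ converges uniformly $\mathbb M$-a.e., and for $R\ge0$,*

$$\int\|S-S^R\|_\infty\,\mathrm d\mathbb M\le Ce^{-cR^2}.\tag{11}$$

*In particular, $\int\|S-\mathrm{id}\|_\infty\,\mathrm d\nu<\infty$. Moreover, $\nu(\|S-q\|_\infty<\eta)>0$ for every constant $q\in(0,1)$ and every $\eta>0$.*

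*Proof.* By (7) and Proposition 2(iii), applied with $\psi=0$ and $h=\beta=1$,

$$\mathbb E_z\|s_1-\mathrm{id}\|_\infty\le Ce^{-c\|z\|^2}.$$

Under $\int\mathbb P_z\,\mathrm dz$, the sequence $(D_k,s_k)$ is stationary. By transience, it almost surely has a unique closest approach. Hence

$$\int\sum_k\|s_k-\mathrm{id}\|_\infty\mathbf 1_{\{\|D_{k-1}\|>R\}}\,\mathrm d\mathbb M=\int_{\|z\|>R}\mathbb E_z\|s_1-\mathrm{id}\|_\infty\,\mathrm dz\le Ce^{-cR^2}.$$

Omitting $s_k$ changes a composition by at most $\|s_k-\mathrm{id}\|_\infty$. This proves convergence and (11).

The density of $D_k$ is at most $Ck^{-n/2}$. By dominated convergence, the expectation $\mathbb E_z\sum_{k\ge1}\|s_k-\mathrm{id}\|_\infty$ and the probability of visiting the unit ball both tend to zero as $\|z\|\to\infty$.

If $Y_0^1=Y_0^2=0$, the two rows of the cost coincide. Then (5) shows that $s_1$ is the constant $(1+e^{r(A_{11}-A_{12})})^{-1}$. For any large $D_1$, we can choose $Y_1^2$ so that this constant equals $q$. By continuity, $\|s_1-q\|_\infty<\eta/2$ and $\|D_0\|<1$ on an open set of nearby configurations.

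Given such a configuration, with positive probability $D_k$ avoids the unit ball for all $k\ne0$ and $\sum_{k\ge2}\|s_k-\mathrm{id}\|_\infty<\eta/2$. On this event $\|S-q\|_\infty<\eta$. ∎

For a probability measure $F$ on $[0,\infty)$ with finite mean, the *collision operator* acts on Lipschitz functions by

$$\langle Q(F),\phi\rangle:=\iiint\big\{\phi(S[w,v])-\phi(w)\big\}\,\nu(\mathrm dS)\,F(\mathrm dw)\,F(\mathrm dv).\tag{12}$$

We write $Q_{\hat\nu}$ when $\nu$ is replaced by $\hat\nu$, and $Q_R:=Q_{\nu_R}$. For finite $\hat\nu$, we have $Q_{\hat\nu}(F)=Q_{\hat\nu}^+(F)-|\hat\nu|F$, where $Q_{\hat\nu}^+(F)$ is a positive measure.

A *solution* of (4) is a family $f_t=\rho(x,t)\,\mathrm dx\,F_{x,t}(\mathrm dw)$, with $\langle f_t,w\rangle$ locally bounded in $t$, such that for every Lipschitz $\phi$ the function $u=\rho\langle F,\phi\rangle$ satisfies

$$u_t=P_tu_0+\alpha\int_0^tP_{t-s}\big(\rho^2\langle Q(F),\phi\rangle\big)_s\,\mathrm ds\quad\text{in }L^1(\mathbb R^n).$$

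All evolution equations below are understood in this Duhamel sense.

## IV. Main Results

### A. The kinetic equation

We compare solutions by the distance

$$d(f_t,\widetilde f_t):=\int\rho(x,t)\,W_1(F_{x,t},\widetilde F_{x,t})\,\mathrm dx.$$

Let $(w_1,\widetilde w_1)$ and $(w_2,\widetilde w_2)$ be independent samples from the monotone coupling of $F$ and $\widetilde F$, and put $\Delta_i=w_i-\widetilde w_i$. Let $\Delta_i'$ be the differences after both pairs $(w_1,w_2)$ and $(\widetilde w_1,\widetilde w_2)$ collide through $S$. By Definition 2, the dissipation

$$G_{\hat\nu}(F,\widetilde F):=\frac12\int\mathbb E\big[|\Delta_1|+|\Delta_2|-|\Delta_1'|-|\Delta_2'|\big]\,\hat\nu(\mathrm dS)$$

has a nonnegative integrand.

**Proposition 4.** *Let $\hat\nu$ be finite and symmetric. Suppose $f$ and $\widetilde f$ solve (4) with $Q_{\hat\nu}$ in place of $Q$ and with additional source terms. Suppose the difference of the sources, tested on any 1-Lipschitz $\phi$, is at most an integrable function $\Sigma(x,t)$. Then, for $s\le t$,*

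$$d(f_t,\widetilde f_t)+\alpha\int_s^t\!\!\int\rho^2G_{\hat\nu}(F,\widetilde F)\le d(f_s,\widetilde f_s)+\int_s^t\!\!\int\Sigma.\tag{13}$$

*Proof.* Put $V=\alpha|\hat\nu|\rho$, which is bounded, and $\omega=\rho W_1(F,\widetilde F)$. For 1-Lipschitz $\phi$, symmetry gives

$$\langle Q_{\hat\nu}^+(F)-Q_{\hat\nu}^+(\widetilde F),\phi\rangle\le\int\mathbb E|\Delta_1'|\,\mathrm d\hat\nu=|\hat\nu|W_1(F,\widetilde F)-G_{\hat\nu}.$$

So $u=\rho\langle F-\widetilde F,\phi\rangle$ solves $\partial_tu=(\mathcal L-V)u+\sigma$ with $\sigma\le V\omega-\alpha\rho^2G_{\hat\nu}+\Sigma$.

The propagator of $\mathcal L-V$ preserves positivity. Taking the supremum over a countable family of $\phi$ therefore gives $\omega\le\bar\omega$, where $\bar\omega_s=\omega_s$ and

$$\partial_t\bar\omega=\mathcal L\bar\omega+V(\omega-\bar\omega)-\alpha\rho^2G_{\hat\nu}+\Sigma.$$

Integrating over space and time gives (13). ∎

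From now on, $f_0$ is the law of $(x_0,\rho_0(x_0))$ with $x_0\sim\rho_0$.

**Theorem 1.** *Equation (4) has a unique solution $f$ starting from $f_0$. So does the equation with $Q_R$, whose solution we call $f^R$. On bounded time intervals, $d(f_t^R,f_t)\le Ce^{-cR^2}$, and all moments in $w$ of $f_t$ and $f_t^R$ are bounded uniformly in $R$. Whatever $\alpha$, $\theta_*$ and $R$ are, the mean weight is*

$$\bar w(x,t):=\langle F_{x,t},w\rangle=\frac{P_t(\rho_0^2)(x)}{P_t\rho_0(x)}.\tag{14}$$

*Proof.* On measures with spatial marginal $\rho$, the map $\mathcal Q_R(f):=\rho^2Q_R(F)$ satisfies

$$\|\mathcal Q_R(f)-\mathcal Q_R(\widetilde f)\|_{\rm TV}\le3|\nu_R|\,\|\rho\|_\infty\|f-\widetilde f\|_{\rm TV}.\tag{15}$$

Write the equation as $\partial_tf=(\mathcal L-\alpha|\nu_R|\rho)f+\alpha\rho^2Q_R^+(F)$. Picard iteration in this form preserves positivity and the marginal, and produces a unique $f^R$. Its moments are finite because $S[w,v]\le w+v$. They are bounded uniformly in $R$ by Gronwall's lemma, (11), and

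$$|S[w,v]^q-w^q|\le q\|S-\mathrm{id}\|_\infty(w+v)^q,\qquad q\ge1.$$

For $R\le R'\le\infty$, a solution with cutoff $R'$ solves the equation with cutoff $R$ up to a source. By (11), we may take $\Sigma=Ce^{-cR^2}\rho^2\langle F,w\rangle$. Proposition 4 then shows that $f^R$ is Cauchy in $d$, and that any solution of (4) lies within $Ce^{-cR^2}$ of $f^R$. The limit of $f^R$ solves (4), by (11) and because each fixed $Q_R$ is Lipschitz in $W_1$.

Finally, symmetry gives $\langle Q(F),w\rangle=\langle Q_R(F),w\rangle=0$. Hence $\rho\bar w$ solves (1) with initial datum $\rho_0^2$. ∎

### B. Convergence

Fix $R\ge2$. Points $i$ and $j$ are *in contact* at step $k$ if $\|x_{k-1}^i-x_{k-1}^j\|\le Ra$. A *block* consists of $\lceil\beta a^2/h\rceil$ consecutive steps, so it is a single step when $\theta_*<\infty$. The next two propositions count contacts and describe their effect.

**Proposition 5.** (i) *Write $i\sim j$ if the points are in contact during a given time interval of length $\delta$. For small $a$,*

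$$\mathbb P(1\sim2)\le CR^na^{n-2}\delta,\qquad\mathbb P(1\sim2,\ 1\sim3)\le C(R^na^{n-2}\delta)^2.$$

(ii) *For two points with arbitrary deterministic starting positions, the probability of a contact in the $b$th block is at most $C_Rb^{-n/2}$, within any bounded time horizon.*

*Proof.* Let $a\zeta_b^i$ be the largest norm of a partial sum of the noise of point $i$ in block $b$. The variables $\zeta_b^i$ have uniformly Gaussian tails and are independent of the past. Since $\nabla\psi$ is Lipschitz, Gronwall's lemma shows that a contact in block $b$ requires

$$\|x^1-x^2\|\le Ca(R+\zeta_b^1+\zeta_b^2)\quad\text{at the start of the block}.\tag{16}$$

By Proposition 2(i), the probability of $1\sim2$ given the path of point 1 is at most $Ca^n\sum_b(R+\zeta_b^1)^n$. The sum has at most $C\delta/a^2$ terms. Its first and second moments give (i).

For (ii), Proposition 2(ii) and the Cauchy–Schwarz inequality bound the density of $x_k^1-x_k^2$ by $C(kh)^{-n/2}$. Now apply (16). ∎

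**Proposition 6.** *Let $k_0h\to s_0$ and $k_1h\to s_1$, with $0<s_0<s_1$. Start two independent chains (2) at $x$ and $y$. Let $S_h$ be the composition of their two-point maps over the contact steps in $(k_0,k_1]$. For bounded Lipschitz $\phi$, put*

$$g:=\phi(x_{k_1}^1,S_h[w,v])-\phi(x_{k_1}^1,w),\qquad\phi_s(z,w):=\int p_{s_1-s}(z,z')\phi(z',w)\,\mathrm dz'.$$

*Then $\beta a^{2-n}\mathbb Eg$ is bounded uniformly in $(x,w,y,v)$, and converges locally uniformly to the continuous function*

$$\int_{s_0}^{s_1}\!\!\int p_s(x,z)p_s(y,z)\int\big\{\phi_s(z,S[w,v])-\phi_s(z,w)\big\}\,\nu_R(\mathrm dS)\,\mathrm dz\,\mathrm ds.\tag{17}$$

*Proof.* Constants here may depend on $R$, $s_0$ and $\phi$. Let $E_b$ be the event of a contact in block $b$. For blocks in the interval considered, Proposition 5(ii) and the Markov property give

$$\mathbb P(E_b)\le Ca^n,\qquad\mathbb P(E_b\cap E_{b'})\le Ca^n|b-b'|^{-n/2}\quad(b\ne b').$$

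The first inequality gives the uniform bound. It remains to prove convergence along any convergent sequence of arguments $(x,w,y,v)$.

*Localization in time.* Fix an integer $L$. For a block $b$ more than $L$ blocks from both ends, define $g_b$ like $g$, but using only the blocks $b-L,\dots,b+L$. Set $g_b=0$ unless the closest approach within these blocks occurs in block $b$.

Blocks with $g_b\ne0$ contain a contact and are more than $L$ apart. If all contacts lie within $L$ blocks of each other and away from the ends, then $g=\sum_bg_b$. Consequently

$$\mathbb E\Big|g-\sum_bg_b\Big|\le C\sum_{|b-b'|>L}\mathbb P(E_b\cap E_{b'})+CLa^n\le Ca^{n-2}(L^{1-n/2}+La^2).\tag{18}$$

*One encounter.* Let the time of block $b$ tend to $s\in(s_0,s_1)$. Condition on the positions $z$ and $z-au$ at the index $k$ where block $b-L$ starts. Then

$$a^{-n}\mathbb Eg_b=\iint p_k^h(x,z)\,p_k^h(y,z-au)\,\mathbb E[g_b\mid z,u]\,\mathrm dz\,\mathrm du.\tag{19}$$

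As in (16), $|\mathbb E[g_b\mid z,u]|\le C_Le^{-c_L\|u\|^2}$. For each $u$, Proposition 2(ii) shows that the product of densities is bounded in $L^1(\mathrm dz)$ and converges there to $p_s(x,z)p_s(y,z)$.

For fixed $(z,u)$, rescale space by $a$ and time by $\beta a^2$. The drift vanishes in the limit, and the motion after block $b+L$ turns $\phi$ into $\phi_s$. It remains to identify the limit of the composed map.

*The case $\theta_*<\infty$.* The rescaled paths converge to the walks of Definition 3. After subtracting the irrelevant constant $\beta\psi(z)$, the costs converge as well, and hence so do the two-point maps. The indicators of contact and of closest approach converge almost everywhere, since ties have measure zero.

*The case $\theta_*=\infty$.* The rescaled difference $Z=(x^1-x^2)/a$ converges to a Brownian motion with generator $2\Delta$. A block has about $2\theta\log\theta$ steps. With probability tending to one, every increment in the $2L+1$ blocks is at most $\sqrt{h/\beta}\,\log\theta$. On this event, uniformly over contact steps,

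$$\frac{A_{12}-A_{11}}\theta=\|Z\|^2\log\theta+o(1),\qquad\frac{A_{21}-A_{22}}\theta=\|Z\|^2\log\theta+o(1).$$

By (5),

$$\frac{M_{12}}{M_{11}}=\Big(\frac{w_1'}{w_2'}\Big)^{1/\theta}e^{-(A_{12}-A_{11})/\theta},$$

and likewise with the labels exchanged. If $w_1'\ge w_2'$, these identities give $M_{i2}\ge c\theta^{-R^2}M_{i1}$ for both $i$. So $w_2'\ge c\theta^{-R^2}w_1'$, and by symmetry $(w_1'/w_2')^{1/\theta}\to1$ in all cases.

Each point therefore sends the other a fraction $q(1+o(1))$ of its weight, where $q=(1+\theta^{\|Z\|^2})^{-1}\le\frac12$. The two-point map is

$$p\mapsto\tfrac12+(1-2q)(p-\tfrac12)+o(q).$$

If the limiting path has $\min\|Z\|<1$, the sum of $q$ over the steps diverges, and the composition tends uniformly to $\frac12$. If $\min\|Z\|>1$, the sum tends to zero, and the composition tends to the identity. Almost surely the minimum differs from 1 and is attained at a single time, which is not an endpoint of the middle block.

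*Removal of $L$.* Lebesgue measure in $u$ is invariant for the limiting relative motion, so we may move the time origin to block $b$. As $L\to\infty$, transience and dominated convergence leave the two-sided paths whose closest approach lies in block zero. For $\theta_*<\infty$, this gives $\nu_R$.

For $\theta_*=\infty$, we need the mass of those paths that also enter the unit ball. By stationarity, it equals the mass of the paths whose last visit to the ball lies in $[0,1)$. With the hitting probability $H(u)=\min\{1,\|u\|^{2-n}\}$, this mass is

$$\int(H-e^{2\Delta}H)\,\mathrm du=\int_0^1\!\!\int e^{2\tau\Delta}(-2\Delta H)\,\mathrm du\,\mathrm d\tau=2(n-2)|\mathbb S^{n-1}|.$$

Finally, $\beta a^{2-n}\sum_b\mathbb Eg_b$ is a Riemann sum of the bounded quantities (19), with mesh asymptotic to $\beta a^2$. Letting $h\to0$ and then $L\to\infty$, and using (18), gives (17). ∎

We can now pass to the limit in the full recursion.

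**Theorem 2.** *Assume (10). For every $t\ge0$ and every bounded Lipschitz $\phi$, with $k=\lfloor t/h\rfloor$,*

$$\frac1N\sum_{i=1}^N\phi(x_k^i,\varrho_k^i)\longrightarrow\langle f_t,\phi\rangle\quad\text{in probability}.$$

*If $\alpha=0$, then moreover $N^{-1}\|\boldsymbol\varrho_k-\boldsymbol\varrho_0\|_1\to0$ in probability.*

*Proof.* For $t=0$ this is the law of large numbers, so let $t>0$. Let $\widetilde{\boldsymbol\varrho}_k$ be the *truncated recursion*. It starts from $\boldsymbol\varrho_0$ and uses the same points, but deletes the entries of $\boldsymbol A_k$ that join points not in contact.

*Step 1: the truncated recursion converges to $f^R$.* Divide $[0,t]$ into $J$ windows of length $\delta=t/J<1$, and put $k_l=\lfloor l\delta/h\rfloor$. In window $l$, join two points if they are in contact at some step in $(k_l,k_{l+1}]$. Let $B_l$ be the union of the components of this graph that have at least three points, or that have a contact during the first $\delta^2$ units of time. Every point in a component of size at least three lies on a path with two edges. Proposition 5(i) and (10) therefore give, for small $h$,

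$$\mathbb E\,e_l\le CR^{2n}\delta^2,\qquad e_l:=\frac2N\sum_{i\in B_l}(1+\deg i).\tag{20}$$

The truncated problem decouples over components. Let $g_{ij}$ be the variable $g$ of Proposition 6 for points $i,j$, with their weights at step $k_l$ and with $(s_0,s_1)=(\delta^2,\delta)$. Then

$$\frac1N\sum_i\phi(x_{k_{l+1}}^i,\widetilde\varrho_{k_{l+1}}^{\,i})$$

differs by at most $\|\phi\|_\infty e_l$ from

$$U:=\frac1N\sum_i\phi(x_{k_{l+1}}^i,\widetilde\varrho_{k_l}^{\,i})+\frac1N\sum_{i\ne j}g_{ij}.$$

Given the past at step $k_l$, the paths are independent. Removing the terms that involve point $i$ changes $U$ by at most $C(1+\deg i)/N$, and $\mathbb E(\deg i)^2\le C_R$. By the Efron–Stein inequality, the expected conditional variance of $U$ is $O(1/N)$. Proposition 6 gives the limit of its conditional mean.

The empirical measures at the steps $k_0,\dots,k_J$ are tight, since the mean weight is at most $\|\rho_0\|_\infty$. Take a subsequence along which they converge in law, jointly with the $e_l$, and denote the limits by $\mu_l$ and $e_l$. By the law of large numbers, $\mu_0=f_0$ and $\mu_l$ has spatial marginal $\rho(\cdot,l\delta)$. Using a countable family of $\phi$, we obtain almost surely

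$$\Big\|\mu_{l+1}-P_\delta\mu_l-\alpha\int_{\delta^2}^\delta P_{\delta-s}\mathcal Q_R(P_s\mu_l)\,\mathrm ds\Big\|_{\rm TV}\le e_l,$$

where $P_s$ acts on the position.

By (15) and Duhamel's formula, the measures $f_{l\delta}^R$ satisfy the same inequality with $C_R\delta^2$ on the right. Thus

$$\mathbb E\|\mu_{l+1}-f_{(l+1)\delta}^R\|_{\rm TV}\le(1+C_R\delta)\,\mathbb E\|\mu_l-f_{l\delta}^R\|_{\rm TV}+C_R\delta^2.$$

Every subsequential limit at time $t$ is therefore within $C_R\delta$ of $f_t^R$ in expectation. As $J$ is arbitrary, the claim follows.

Total weight is conserved, and $N^{-1}\sum_i\varrho_0^i\to\|\rho_0\|_2^2=\langle f_t^R,w\rangle$. Write $(w-K)_+=w-\min\{w,K\}$ and use the fourth moment bound of Theorem 1. At each fixed time we then also have

$$\frac1N\sum_i(\widetilde\varrho_k^{\,i}-K)_+\to\langle f_t^R,(w-K)_+\rangle\le CK^{-3},\tag{21}$$

with $C$ independent of $R$.

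*Step 2: the deleted entries are small.* Let $\Omega$ be the event that $\sqrt h\|\nabla\psi(x_k^i)\|\le1$ for all $i$ and all $kh\le t$. Gronwall's lemma gives $\mathbb E\max_k\|x_k^i\|^n\le C$, so $\mathbb P(\Omega^c)\le CNh^{n/2}\to0$. Let $\kappa_{i,k}$ be the numbers of Proposition 1 at step $k$. By Proposition 2(i) and (iii),

$$\mathbb E\Big[\frac{\mathbf 1_\Omega}N\sum_{i,k}\kappa_{i,k}\Big]\le\frac{CNa^n}h\int_{\|u\|>R}\exp\Big(-\frac{ca^2\|u\|^2}{\epsilon+h/\beta}\Big)\mathrm du.\tag{22}$$

For $\theta_*<\infty$, this is at most $Ce^{-cR^2}$. For $\theta_*=\infty$, it is at most $C\theta^{1-cR^2}\log\theta$, which tends to zero when $R$ is large.

*Step 3: removal of the truncation.* Put $K=\delta^{-1/2}$. Enlarge $B_l$ to $B_l'$ by adding the components that contain a weight $\widetilde\varrho_{k_l}^{\,i}>K$. Set

$$b_l:=\frac1N\Big(1+\sum_{i\in B_l'}\widetilde\varrho_{k_l}^{\,i}\Big).$$

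The set $B_l$ carries weight at most $K|B_l|+\sum_i(\widetilde\varrho_{k_l}^{\,i}-K)_+$. An added component with largest weight $w>K$ carries at most $2w\le4(w-K/2)$. By (20) and (21),

$$\limsup\mathbb E\,b_l\le CR^{2n}\delta^{3/2}.$$

At step $k_l$, replace the entries of $\widetilde{\boldsymbol\varrho}_{k_l}$ in $B_l'$ by $1/N$. Run the truncated recursion from this vector through the window, and call the result $\widehat{\boldsymbol\varrho}$. Weight is conserved on components, so all entries of $\widehat{\boldsymbol\varrho}$ are at most $2K$.

By (6), $\widehat{\boldsymbol\varrho}$ stays within $Nb_l$ of $\widetilde{\boldsymbol\varrho}$. By (6) and (7), its distance to $\boldsymbol\varrho$ grows by at most $64K\sum_i\kappa_{i,k}$ at step $k$. Summing over windows,

$$\frac1N\|\boldsymbol\varrho_{k_J}-\widetilde{\boldsymbol\varrho}_{k_J}\|_1\le2\sum_lb_l+\frac{64K}N\sum_{i,k}\kappa_{i,k}.$$

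The left side never exceeds $2\|\rho_0\|_\infty$. By Step 2, the upper limit of its expectation is at most

$$C\big(R^{2n}\delta^{1/2}+\delta^{-1/2}e^{-cR^2}\big).$$

With $\delta$ of order $e^{-cR^2}$, this tends to zero as $R\to\infty$. Step 1 and Theorem 1 now give the convergence to $f_t$.

If $\alpha=0$, Proposition 5(i) shows that the fraction of points having any contact tends to zero. All other points keep their weights in the truncated recursion. Conservation of total weight and Step 3 give the last assertion. ∎

**Corollary 3.** *Assume (10), and let $k=\lfloor t/h\rfloor$. Normalize the computed weights $(\varrho_k^i)_i$ and the exact values $(\rho(x_k^i,t))_i$ to have sum one. Up to a term that vanishes in probability, their $\ell^1$ distance is at least*

$$\left\|\frac{P_t(\rho_0^2)}{\|\rho_0\|_2^2}-\frac{(P_t\rho_0)^2}{\|P_t\rho_0\|_2^2}\right\|_1.\tag{23}$$

*If $e^{-\beta\psi}$ is integrable, (23) is positive for all large $t$. Whenever (23) is positive, recovering the PDF as $N\to\infty$ and $a\to0$ requires $Na^{n-2}\to\infty$.*

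*Proof.* The weights are uniformly integrable, as in (21). Theorem 2 and (14) give $N^{-1}\sum_i\varrho_k^i\delta_{x_k^i}\to P_t(\rho_0^2)$ weakly in probability. With the exact values as weights, the limit is $(P_t\rho_0)^2$. Lower semicontinuity of total variation gives (23).

If $e^{-\beta\psi}$ is integrable, the diffusion is ergodic: $P_tg\to\rho_\infty\int g$ in $L^1$, where $\rho_\infty\propto e^{-\beta\psi}$. Suppose (23) vanished along a sequence $t\to\infty$. Then $\bar w(\cdot,t)$ would be proportional to $\rho(\cdot,t)$. Along a subsequence, the former tends a.e. to the constant $\|\rho_0\|_2^2$ and the latter to $\rho_\infty$. This is impossible, because $\rho_\infty$ is not constant.

The last assertion follows by passing to a subsequence on which (10) holds. ∎

### C. Equilibrium

Formula (14) gives the mean weight. We next determine the whole distribution of the weights after many collisions.

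**Theorem 4.** *There is exactly one probability measure $\mathfrak m$ on $[0,\infty)$ with mean one, finite variance and $Q(\mathfrak m)=0$. It depends only on $n$ and $\theta_*$. It equals $\delta_1$ if $\theta_*=\infty$, and has support $[0,\infty)$ otherwise. Let $\mathfrak m_u$ be its image under $w\mapsto uw$.*

(i) *For every $T$,*

$$\lim_{\alpha\to\infty}\int_0^T\!\!\int\rho\,W_1(F_{x,t},\mathfrak m_{\bar w(x,t)})\,\mathrm dx\,\mathrm dt=0.$$

(ii) *If $\alpha>0$ and $e^{-\beta\psi}$ is integrable, then $f_t\to\rho_\infty\otimes\mathfrak m_u$ weakly as $t\to\infty$, where $u=\|\rho_0\|_2^2$.*

*Proof.* Constants in this proof do not depend on $\alpha$ or on time. Let $\nu^\eta$ be the finite symmetric restriction of $\nu$ to $\{\|S-\mathrm{id}\|_\infty>\eta\}$.

*Second moments.* By Definition 3 and Proposition 3,

$$c_0:=\tfrac3{16}\,\nu\big(\|S-\tfrac12\|_\infty\le\tfrac14\big)>0.$$

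Choose $\eta_0<\frac14$ with $\int\|S-\mathrm{id}\|_\infty\,\mathrm d(\nu-\nu^{\eta_0})\le c_0/2$, and put $C_0=|\nu^{\eta_0}|\ge c_0$. With $p=w/(w+v)$, symmetry gives

$$\begin{aligned}\langle Q(F),w^2\rangle&=\iiint(w+v)^2\big\{p(1-p)-S(p)(1-S(p))\big\}\,\mathrm d\nu\,\mathrm dF\,\mathrm dF\\&\le C_0\langle F,w\rangle^2-c_0\langle F,w^2\rangle.\end{aligned}\tag{24}$$

The same bound holds for $\nu^\eta$ with $\eta\le\eta_0$.

Put $K=\|\rho_0\|_\infty^2C_0/c_0$ and $y=\rho(\langle F,w^2\rangle-K)$. Since $\bar w\le\|\rho_0\|_\infty$, (24) gives $\partial_ty\le(\mathcal L-\alpha c_0\rho)y$, and $y\le0$ initially. Hence $\langle F_{x,t},w^2\rangle\le K$ at all times.

*Existence and support.* By (24), the continuous map $F\mapsto Q^+_{\nu^\eta}(F)/|\nu^\eta|$ preserves the weakly compact convex set

$$\{F:\langle F,w\rangle=1,\ \langle F,w^2\rangle\le C_0/c_0\}.$$

It has a fixed point by Schauder's theorem. Any limit $\mathfrak m$ of these fixed points as $\eta\to0$ satisfies $Q(\mathfrak m)=0$. For $\theta_*=\infty$, we may take $\mathfrak m=\delta_1$.

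For $\theta_*<\infty$, test $Q(\mathfrak m)=0$ on the distance to the support of $\mathfrak m$. By Proposition 3, the support contains $2qw$ for every $q\in(0,1)$ whenever it contains $w$. It is therefore $[0,\infty)$.

*Strict dissipation.* Apply Proposition 4 with $\nu^\eta$ and let $\eta\to0$. For any two solutions of (4),

$$d(f_t,\widetilde f_t)+\alpha\int_s^t\!\!\int\rho^2G_\nu(F,\widetilde F)\le d(f_s,\widetilde f_s).\tag{25}$$

Suppose $F$ and $\widetilde F$ have second moments at most $K$, and that $\mathbb E(\Delta_1)_\pm\ge\eta/4$ for both signs. By the Cauchy–Schwarz and Chebyshev inequalities, there is $H=H(\eta,K)$ such that both events

$$\{\pm\Delta_1\ge\eta/8,\ w_1+\widetilde w_1\le H\}$$

have probability at least $\eta^2/(128K)$.

Let the first sample lie in one of these events and the second in the other. For $\|S-\frac12\|_\infty\le\eta/(32H)$, we have

$$|\Delta_1'|+|\Delta_2'|\le|\Delta_1+\Delta_2|+\eta/8\le|\Delta_1|+|\Delta_2|-\eta/8.$$

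Such maps have positive $\nu$-measure, so

$$G_\nu(F,\widetilde F)\ge\gamma(\eta,K)>0.\tag{26}$$

Two distinct stationary laws with mean one and finite variance would give solutions at constant distance with $G_\nu>0$. This contradicts (25) with $\alpha=1$, and proves uniqueness.

*The two limits.* Each $\rho\,\mathfrak m_u$ solves (4). Let $u$ range over a finite $\eta/4$-net of $[0,\|\rho_0\|_\infty]$, and put $\mathcal E(x,t)=W_1(F_{x,t},\mathfrak m_{\bar w(x,t)})$.

If $\mathcal E(x,t)\ge\eta$, compare $F_{x,t}$ with $\mathfrak m_u$ for the net point nearest to $\bar w(x,t)$. Then $\mathbb E|\Delta_1|\ge3\eta/4$ and $|\mathbb E\Delta_1|\le\eta/4$, so (26) applies. Summing (25) over the net gives

$$\int_0^\infty\!\!\int\rho^2\,\mathbf 1_{\{\mathcal E\ge\eta\}}\,\mathrm dx\,\mathrm dt\le C_\eta/\alpha.\tag{27}$$

Also $\mathcal E\le2\|\rho_0\|_\infty$, and for every set $B$ and radius $L$,

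$$\int_B\rho\le\int_{\|x\|>L}\rho+CL^{n/2}\Big(\int_B\rho^2\Big)^{1/2}.$$

These bounds and the tightness of $\{\rho(\cdot,t)\}_{t\le T}$ give (i).

In case (ii), tightness holds for all times. So (27) provides times $t_j\to\infty$ at which $\int\rho\,\mathcal E\,\mathrm dx\to0$. For $u=\|\rho_0\|_2^2$,

$$d(f_t,\rho\,\mathfrak m_u)\le\int\rho\,\mathcal E\,\mathrm dx+\|P_t(\rho_0^2)-uP_t\rho_0\|_1.$$

The right side tends to zero along $t_j$, and the left side is nonincreasing by (25). This proves (ii). ∎

## V. Examples

### A. Ornstein–Uhlenbeck process

Let $\psi(x)=\frac12\|x\|^2$ and $\rho_0=\mathcal N(\mu_0,\sigma_0^2I)$. The true PDF is $\mathcal N(e^{-t}\mu_0,\sigma_t^2I)$, where

$$\sigma_t^2=\sigma_0^2e^{-2t}+\beta^{-1}(1-e^{-2t}).$$

The function $P_t(\rho_0^2)$ is proportional to a Gaussian with the same center and variance $\sigma_t^2-\frac12\sigma_0^2e^{-2t}$. By (14), the mean weight is a Gaussian profile with the correct center and with variance

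$$\sigma_t^2\Big(1+\frac{2(e^{2t}-1)}{\beta\sigma_0^2}\Big).$$

So (23) is positive for every $t>0$. Even when $\rho_0$ is the stationary PDF, the variance of the profile is too large by the factor $2e^{2t}-1$. For $\theta_*=\infty$ and large $\alpha$, Theorem 4(i) shows that the weights concentrate on this profile. The output then looks like a smooth PDF but has the wrong width.

### B. Fixed parameters and growing dimension

Proposition 1 also gives bounds without any limit. Take the same $\psi$, let $\rho_0=\mathcal N(0,4I)$, and use the parameters of [1]: $\beta=1$, $h=10^{-3}$ and $\epsilon=0.05$. Then $r=1/51$. Deleting all off-diagonal entries in (7) and using (6),

$$\|\boldsymbol\varrho_k-\boldsymbol\varrho_0\|_1\le32\sum_{l\le k}\sum_{i\ne j}\varrho_0^i\,e^{-r(\boldsymbol A_l(i,j)-\boldsymbol A_l(i,i))}.$$

Each coordinate of $x_l^j$ has variance at least one, and $\psi\ge0$. Averaging $e^{-r\boldsymbol A_l(i,j)}$ over point $j$ therefore gives at most $(\epsilon+h)^{n/2}$.

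Next, $\boldsymbol A_l(i,i)\le2\|\xi_l^i\|^2+0.501\|x_{l-1}^i\|^2$. Under the law tilted by $\varrho_0^i$, the point $x_{l-1}^i$ is a centered Gaussian with coordinate variance at most two. The tilted mean of $e^{r\boldsymbol A_l(i,i)}$ is thus at most $[(1-4r)(1-2.004r)]^{-n/2}$. Since $0.051/[(1-4r)(1-2.004r)]<1/16$,

$$\mathbb E\|\boldsymbol\varrho_k-\boldsymbol\varrho_0\|_1\le32\,kN\,4^{-n}\,\mathbb E\|\boldsymbol\varrho_0\|_1.$$

For $N=400$ and $n=16$, the weights at $t=1$ differ from their initial values by less than $0.3\%$ in this sense. Over the same time, the true variance falls from $4$ to about $1.41$.

## VI. Conclusions

On a sparse cloud in dimension $n\ge3$, the proximal recursion acts through binary collisions, and its limit is the Boltzmann equation (4). Regularization changes the range and the rule of the collisions, but it does not change the mean weight (14). The recursion thus remains subject to the curse of dimensionality, although it uses no mesh.

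Two cases are not covered. In dimensions one and two, the relative motion is recurrent and the collision measure needs a different construction. For $a^{2-n}\ll N\ll a^{-n}$, Theorem 4(i) suggests that the weights have law $\mathfrak m_{\bar w(x,t)}$, but we have proved this only as an iterated limit.
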